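# Singular Sampling of Polynomial Systems at an Equilibrium: A Sharp Dimension Threshold for Reconstruction Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a singular sampling schedule, state uncertainty can depend on the noise level $\delta$ through a power law $\delta^{1/\kappa}$. Baranowski recently analyzed the order $\kappa=3$. We ask which orders occur near an equilibrium of an autonomous polynomial system of dimension $n$ and degree at most $d$. Over all such systems and all finite schedules, the set of orders is finite if and only if $n\le3$ or $d=1$. An explicit family of four-state quadratic systems, sampled at six fixed times, attains every odd order $\kappa\ge3$. An eight-state quadratic family, sampled at fifteen fixed times, attains every rational order $\kappa>3$. Both families are globally asymptotically stable, have one linear output and an observable linearization, and lose only one rank under sampling. Finiteness holds in every dimension and bounded degree once the integer relations among the frequencies of the linearization are fixed. It also holds for each individual analytic system at an equilibrium. The finiteness proof gives no numerical bound.

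## I. Introduction

Sufficiently many samples determine the state of a generic nonlinear system [3]. For observable linear systems, the number of samples needed to match the worst-case accuracy of a continuous record is also known [2]. Particular schedules can behave quite differently. Baranowski [1] introduced a reconstruction order for sampled-output maps and computed the minimax law at corank-one cubic schedules. In his pendulum and cart–pole examples, both taken at an equilibrium, timing alone changes the error from order $\delta$ to order $\delta^{1/3}$. That work leaves open how much further timing can degrade the exponent.

For analytic maps, local injectivity always gives some Hölder exponent. The best one is a rational Łojasiewicz exponent [4]; see [5] for a recent application to inverse problems. For polynomial maps, Łojasiewicz exponents are bounded in terms of dimension and degree [6]. So is the finite order of vanishing of a polynomial along a nonsingular trajectory of a polynomial vector field [7]. Neither bound applies to a sampled-output map, which depends transcendentally on the initial state.

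The closest results on flows are those of Arnold [8], Seigal and Yakovenko [9], and Binyamini [10]. They show that isolated intersection multiplicities at a fixed point stay bounded along one given flow or, more generally, along certain group actions. Reconstruction concerns instead a real exponent on pairs of states, and the relevant zero set always contains the diagonal. We also need uniformity in the vector field and in the number of samples.

This paper determines when dimension and degree control the reconstruction order. Throughout, systems are autonomous and the nominal state is an equilibrium. The *frequencies* of a system are the imaginary parts of the eigenvalues of its linearization. Its *frequency lattice* is the group of integer relations among them.

The contributions are the following.

- **Finiteness.** In fixed dimension and degree, systems with a given frequency lattice have only finitely many orders over all finite schedules. Coefficients, sampling horizons, and numbers of samples are unrestricted. The same holds for any single analytic system (Theorem 1).
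- **Unbounded order with four states.** One six-sample schedule gives every odd order $k\ge3$ in a one-parameter family of stable quadratic systems (Theorem 2).
- **All rational orders with eight states.** One fifteen-sample schedule gives every rational order greater than three in a two-parameter family of stable quadratic systems (Theorem 3).
- **A sharp threshold.** For degree at least two, dimension and degree bound the finite orders exactly when $n\le3$. For $n\ge8$ they impose no restriction beyond those valid for every analytic map (Theorem 4).

The constructions use Poincaré–Dulac resonances [11], whose ability to produce high-degree normal forms from low-degree equations is classical. The work lies in hiding every lower-order separating term from one linear sensor while still separating *all* nearby pairs. The finiteness proof builds on the Noetherian approach of [9], [10], on Tougeron's topologically Noetherian algebras and Noetherian families [12], [13], and on diagrams of initial exponents [14]. It also specializes a resolution of formal power series, an idea used for log canonical thresholds in [15].

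Section II defines the orders. Section III states the finiteness theorem, and Section IV gives the two families. Section V derives the threshold and treats detuning. The longer proofs are in the appendices.

## II. Reconstruction Orders Under Bounded Noise

Consider
$$
\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\qquad f(0)=0, \tag{1}
$$
where $f$ and $h$ are real analytic near the origin. A finite schedule $\tau=(t_1,\dots,t_m)$ defines the analytic germ
$$
F(x)=\big(h(x(t_1;x)),\dots,h(x(t_m;x))\big).
$$
The schedule is *singular* if $DF(0)$ has a nonzero kernel. Its *corank* is the dimension of that kernel.

Norms are $\ell_\infty$ norms unless marked otherwise, and $X_\rho$ is the closed ball of radius $\rho$ about the origin. For a pair $x,x'$ and a function $\Phi$, write $\Delta\Phi=\Phi(x)-\Phi(x')$. Constants in $\lesssim$ and $\asymp$ may depend on the system and schedule.

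Let $R^\star(F,\delta)$ be the smallest worst-case error of any estimator on $X_\rho$ when each measurement error is at most $\delta$. By the optimal-recovery identity [1, Proposition 1],
$$
R^\star(F,\delta)=\tfrac12\sup\{\|\Delta x\|:\ x,x'\in X_\rho,\ \|\Delta F\|\le2\delta\}. \tag{2}
$$
We use the modulus of [1], allowing real exponents $k\ge1$:
$$
\mu^{(k)}(F)=\lim_{\rho\downarrow0}\ \inf_{\substack{x,x'\in X_\rho\\x\ne x'}}\frac{\|\Delta F\|}{\|\Delta x\|^k}.
$$

**Definition 1 (Reconstruction order).** The *order* of $F$ is
$$
\kappa(F)=\inf\{k\ge1:\mu^{(k)}(F)>0\},\qquad \inf\emptyset=\infty.
$$
The map has *exact order* $\kappa$ if both of the following hold.

1. $\|\Delta F\|\gtrsim\|\Delta x\|^\kappa$ for all pairs in some ball $X_\rho$.
2. For every small $r>0$ there is a pair with $\|\Delta x\|\asymp r$ and $\|\Delta F\|\lesssim r^\kappa$, and these pairs tend to the origin as $r\downarrow0$.

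Both notions are invariant under analytic changes of state coordinates. Exact order $\kappa$ implies $0<\mu^{(\kappa)}<\infty$, which for integer $\kappa$ is the definition in [1]. It also implies $\kappa(F)=\kappa$ and, by (2),
$$
R^\star(F,\delta)\asymp\delta^{1/\kappa}\qquad(\delta\downarrow0)
$$
on every sufficiently small fixed ball. By the Łojasiewicz inequality, $\kappa(F)$ is finite exactly when $F$ is injective near the origin.

The order has a standard description by arcs [4]. Put $X=(x,x')$ and $g_0(X)=\|x-x'\|_2^2$. An *arc* is a vector $\gamma(t)$ of real formal power series with $\gamma(0)=0$. For $g\in\mathbb R[[X]]$, define
$$
\mathcal L(g)=\sup_{g_0\circ\gamma\ne0}\frac{\operatorname{ord}(g\circ\gamma)}{\operatorname{ord}(g_0\circ\gamma)}. \tag{3}
$$

**Lemma 1 (Arc formula).** *One has $\kappa(F)=\mathcal L(\|\Delta F\|_2^2)$. In particular, $\kappa(F)$ depends only on the ideal of $\mathbb R[[X]]$ generated by the components of $\Delta F$.*

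*Proof.* Let $g=\|\Delta F\|_2^2$. If $\mu^{(k)}>0$, the ratio in (3) is at most $k$ on polynomial arcs. By truncation, the same holds on formal arcs.

Conversely, suppose $\mu^{(a/b)}=0$ for positive integers $a\ge b$. The semianalytic set $\{g^b<g_0^a\}$ then accumulates at the origin. Curve selection gives an arc with ratio at least $a/b$. Since every ratio is at least one, the formula follows.

The last assertion follows from $\operatorname{ord}(g\circ\gamma)=2\min_j\operatorname{ord}(\Delta F_j\circ\gamma)$. ∎

Finite orders are rational [4]; this also follows from Lemma 3 below. A regular schedule has order one. If $0\ne v\in\ker DF(0)$, then $F(rv)-F(-rv)=O(r^3)$. Therefore every analytic map satisfies
$$
\kappa(F)\in\{1\}\cup\big(\mathbb Q\cap[3,\infty)\big)\cup\{\infty\}. \tag{4}
$$

**Definition 2 (Attainable orders).** Let $\mathcal K(n,d)$ be the set of finite orders of systems (1) in which all components of $f$ and $h$ are polynomials of degree at most $d$. Any number of outputs and any finite schedule are allowed.

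## III. Finiteness for a Fixed Frequency Lattice

List the eigenvalues of $Df(0)$, with multiplicity, as $\lambda=(\lambda_1,\dots,\lambda_n)$. We say that $f$ has frequency lattice $\Lambda$ if, for some ordering,
$$
\Lambda=\{\nu\in\mathbb Z^n:\nu\cdot\operatorname{Im}\lambda=0\}.
$$
Fixing $\Lambda$ places no restriction on the real parts of the eigenvalues.

**Theorem 1 (Finitely many orders).** *Fix a finite-dimensional space $\mathcal V$ of analytic vector-field germs vanishing at $0\in\mathbb R^n$, a finite-dimensional space $\mathcal O$ of analytic function germs, and a lattice $\Lambda$. Consider all systems (1) such that $f\in\mathcal V$ has frequency lattice $\Lambda$ and every component of $h$ lies in $\mathcal O$.*

1. *Only finitely many values of $\kappa(F)$ occur among these systems and all their finite schedules.*
2. *There is an integer $M=M(\mathcal V,\mathcal O,\Lambda)$ such that each of these maps $F$ has the same order as a selection of at most $M$ of its scalar components.*

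The proof is in Appendix A. Its starting point is to treat the phases $e^{it_j\operatorname{Im}\lambda_l}$ as independent parameters. When $\Lambda$ is fixed, the Taylor coefficients of $F$ then involve only real exponentials, and an induction on o-minimal dimension applies. Resonances among the real parts cause no difficulty, because divided differences of the exponential remain analytic when their nodes coincide.

**Corollary 1 (One system, or one oscillatory mode).** *At an equilibrium, only finitely many orders occur over all finite schedules in each of the following cases:*

1. *a single analytic system;*
2. *all polynomial systems of given dimension and bounded degree with at most one pair of nonreal eigenvalues, counted with multiplicity.*

*Proof.* In the first case, let $\mathcal V$ and $\mathcal O$ be spanned by $f$ and by the components of $h$. In the second, the frequency lattice is either $\mathbb Z^n$ or $\{\nu:\nu_1=\nu_2\}$. Apply Theorem 1 to each. ∎

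Thus the finite orders in a polynomial family of fixed dimension and degree can be unbounded only if the family meets infinitely many frequency lattices. This requires two oscillatory modes. The next section shows that two suffice.

## IV. Resonant Quadratic Systems

We use complex state variables, each representing two real states, and set
$$
\chi=-1+i.
$$
In real coordinates, all systems in this section are quadratic with integer coefficients.

### A. Four states: every odd order

Consider, for $(s,u)\in\mathbb C^2$,
$$
\boxed{\ \dot s=\chi s,\qquad \dot u=\chi\big[(k-s)u+s\big],\qquad y=\operatorname{Im}u,\ } \tag{5}
$$
with the schedule
$$
\tau_6=(0,\,1,\,\pi,\,2\pi,\,3\pi,\,4\pi).
$$

**Theorem 2 (Unbounded order with four states).** *Let $k\ge3$ be odd. The origin of (5) is globally asymptotically stable, and the linearization is observable. The schedule $\tau_6$ has corank one and exact order $k$. Hence, on every sufficiently small ball,*
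$$
\boxed{\ R^\star(F,\delta)\asymp\delta^{1/k}.\ }
$$

The proof is in Appendix B. The mechanism is visible in the explicit solution. Define the entire functions
$$
\phi_k(s)=\sum_{\substack{j\ge1\\j\ne k}}\frac{s^j}{(j-k)(j-1)!},\qquad \psi_k(s)=e^{-s}\phi_k(s).
$$
Their coefficients are real. For every integer $k\ge3$,
$$
s\phi_k'(s)-k\phi_k(s)=se^s-\frac{s^k}{(k-1)!}, \tag{6}
$$
$$
\psi_k(s)=-\frac{s}{k-1}-\frac{s^2}{(k-1)(k-2)}+O(s^3). \tag{7}
$$
By (6), the global coordinate $U=e^su-\phi_k(s)$ satisfies $\dot U=\chi[kU+s^k/(k-1)!]$. Writing $s,U$ for initial values, we obtain
$$
s(t)=e^{\chi t}s,\qquad U(t)=e^{k\chi t}\Big(U+\frac{\chi t\,s^k}{(k-1)!}\Big). \tag{8}
$$
Put $\alpha=e^{\chi\pi}=-e^{-\pi}$ and $G=\pi\chi s^k/(k-1)!$. Then
$$
y(j\pi)=\operatorname{Im}\Big[\psi_k(\alpha^js)+e^{-\alpha^js}\alpha^{kj}(U+jG)\Big]. \tag{9}
$$
For real $s$ and $U$, every term inside the bracket is real except the resonant term $G$. These samples therefore see the real plane only through $s^k$. The sample at $t=1$ recovers one direction in that plane.

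The map in Theorem 2 has the same dimensions, $4\to6$, as the cart–pole map in [1]. Deleting $G$ from (9) leaves its jet of order $k-1$ unchanged and produces a map that is constant on a curve. Consequently, the jet of $F$ to any fixed order cannot certify local injectivity for all members of this family.

### B. Eight states: every rational order above three

A second resonance produces fractional orders. Consider, on $\mathbb C^4$,
$$
\boxed{
\begin{aligned}
\dot s&=\chi s, & \dot u_1&=\chi\big[(k-s)u_1+s\big],\\
\dot u_2&=\chi(\ell-s)u_2, & \dot u_3&=\chi\big[2(\ell-s)u_3+2s-u_2^2\big],\\
y&=\operatorname{Im}(u_1+u_2+u_3).
\end{aligned}} \tag{10}
$$
Let $\tau_{15}$ consist of the twelve times $0,\pi,\dots,11\pi$ and the three times $1,\ 1+\pi,\ 1+2\pi$.

**Theorem 3 (Rational orders with eight states).** *Let $\ell\ge3$ be an integer, and let $k\ge2\ell+3$ be odd. The origin of (10) is globally asymptotically stable, and the linearization is observable. The schedule $\tau_{15}$ has corank one and exact order*
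$$
\boxed{\ \kappa=1+\frac{k-1}{\ell}.\ } \tag{11}
$$
*Every rational number greater than three has this form.*

For the last assertion, write $\kappa-1=a/b$ with positive integers $a\ge2b+1$, and take $\ell=4b$ and $k=4a+1$. The smallest admissible pair, $(\ell,k)=(3,9)$, gives the minimax rate $\delta^{3/11}$.

The remaining assertions are proved in Appendix B, using the global coordinates
$$
U_1=e^su_1-\phi_k(s),\qquad U_2=e^su_2,\qquad U_3=e^{2s}u_3-\phi_{2\ell}(2s).
$$
Let $\beta=2^\ell/\sqrt{(2\ell-1)!}$. Equation (6) gives
$$
\dot U_1=\chi\Big[kU_1+\frac{s^k}{(k-1)!}\Big],\qquad
\dot U_2=\chi\ell U_2,\qquad
\dot U_3=\chi\big[2\ell U_3+\beta^2s^{2\ell}-U_2^2\big].
$$
Set
$$
G_1=\frac{\pi\chi s^k}{(k-1)!},\qquad G_2=\pi\chi(\beta^2s^{2\ell}-U_2^2).
$$
The solution is
$$
U_1(t)=e^{k\chi t}\big(U_1+\tfrac t\pi G_1\big),\quad
U_2(t)=e^{\ell\chi t}U_2,\quad
U_3(t)=e^{2\ell\chi t}\big(U_3+\tfrac t\pi G_2\big). \tag{12}
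$$
With $\Psi(s)=\psi_k(s)+\psi_{2\ell}(2s)$, it follows that
$$
\begin{aligned}
y(j\pi)=\operatorname{Im}\Big[\Psi(\alpha^js)
&+e^{-\alpha^js}\big(\alpha^{kj}(U_1+jG_1)+\alpha^{\ell j}U_2\big)\\
&+e^{-2\alpha^js}\alpha^{2\ell j}(U_3+jG_2)\Big].
\end{aligned} \tag{13}
$$

The hardest pairs lie on the two real sheets $U_2=\pm\beta s^\ell$ of $G_2=0$. Their distance is of order $s^\ell$, and $G_1$ separates them only by an amount of order $s^{k-1}s^\ell$. The ratio of the two exponents is (11).

## V. The Dimension Threshold and Detuning

**Theorem 4 (Sharp dimension threshold).** *For integers $n,d\ge1$, the orders attainable at an equilibrium satisfy*
$$
\boxed{\ \mathcal K(n,d)\text{ is finite}\iff n\le3\ \text{ or }\ d=1.\ }
$$
*If $n\ge4$ and $d\ge2$, then $\mathcal K(n,d)$ contains every odd positive integer. If $n\ge8$ and $d\ge2$, then*
$$
\mathcal K(n,d)=\{1\}\cup\big(\mathbb Q\cap[3,\infty)\big).
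$$

*Proof.* For $d=1$, the map $F$ is affine and has order one or infinity. For $n\le3$, there is at most one pair of nonreal eigenvalues, so Corollary 1 applies.

Order one is attained by $h(x)=x$. Appending a state $\dot z=-z$ and measuring it as an extra output preserves exact order. Theorems 2 and 3 therefore give the stated orders in all higher dimensions, and (4) excludes any others. ∎

The slow rates do not require exact tuning. They persist when timing and coefficient errors are small enough compared with the noise.

**Proposition 1 (Persistence under detuning).** *Let $F$ be a map from Theorem 2 or 3, with order $\kappa$. Obtain $F_\varepsilon$ by changing the sampling times and system coefficients by at most $\varepsilon$. On a sufficiently small fixed ball, for small $\delta,\varepsilon>0$,*
$$
\min\{\delta^{1/\kappa},\delta/\varepsilon\}\ \lesssim\ R^\star(F_\varepsilon,\delta)\ \lesssim\ \delta^{1/\kappa}+\varepsilon^{1/(\kappa-1)}.
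$$
*In particular, $R^\star(F_\varepsilon,\delta)\asymp\delta^{1/\kappa}$ when $\varepsilon=O(\delta^{1-1/\kappa})$.*

*Proof.* By smooth dependence on parameters, $F_\varepsilon-F$ has Lipschitz constant $O(\varepsilon)$ on the ball. The pairs in Definition 1 therefore satisfy $\|\Delta F_\varepsilon\|\lesssim r^\kappa+\varepsilon r$. Taking $r$ to be a small multiple of $\min\{\delta^{1/\kappa},\delta/\varepsilon\}$ in (2) gives the lower bound.

Any pair at distance $r$ with $\|\Delta F_\varepsilon\|\le2\delta$ satisfies $r^\kappa\lesssim\delta+\varepsilon r$. This gives the upper bound. ∎

For $\kappa=3$, the scale is the $\delta^{2/3}$ found in [1].

## VI. Conclusion

Near an equilibrium of a polynomial system with at most three states, the degree determines a finite list of possible reconstruction orders. With four states there is no such list, even for stable quadratic dynamics, one linear sensor, and a fixed corank-one schedule. With eight states, quadratic systems attain every finite order available to an analytic map. In fixed dimension and degree, varying resonances among the frequencies are the only source of infinitely many orders.

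Three questions remain. The proof of Theorem 1 gives no value for the largest order or for $M$. We do not know whether eight is the least dimension in which all rational orders $\kappa\ge3$ occur at a fixed degree. Finally, the finiteness argument uses the equilibrium essentially and does not cover moving nominal trajectories.

## Appendix A. Proof of the Finiteness Theorem

Besides elementary commutative algebra, we use three published results.

- **(F1)** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition [16]. In particular, every definable set is a finite union of definable connected analytic submanifolds. A definable subset with empty interior in such a submanifold has smaller dimension.
- **(F2)** Let $W$ be a regular local ring of dimension $N$ containing a characteristic-zero field $K$ that maps onto its residue field. If there are $K$-derivations $\partial_1,\dots,\partial_N$ of $W$ and elements $X_1,\dots,X_N$ with $\partial_iX_j=\delta_{ij}$, then $W$ is excellent [17, Theorem 102].
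- **(F3)** Let $W\supset\mathbb Q$ be an excellent regular local ring, and let $0\ne H\in W$. There is a nonzero ideal whose blow-up is regular and on which $H$ is, at every point, a unit times a monomial in regular parameters [18], [19].

Below, *definable* refers to $\mathbb R_{\mathrm{an},\exp}$, and $X=(x,x')$ has $N=2n$ entries.

### 1. Taylor coefficients of the samples

First fix the number $m$ of scalar samples $h_j(x(t_j;x))$, where $h_j\in\mathcal O$. Regard
$$
p=\big(f,\lambda,(h_j,t_j,\zeta_j)_{j=1}^m\big),\qquad f\in\mathcal V,\quad\lambda,\zeta_j\in\mathbb C^n,
$$
as a point of a real Euclidean space $\mathcal P$. Call $p$ *admissible* if $\lambda$ lists the eigenvalues of $Df(0)$, has frequency lattice $\Lambda$, and satisfies $\zeta_{jl}=e^{it_j\operatorname{Im}\lambda_l}$ for all $j,l$. The admissible set need not be definable. Let $\mathcal A$ be the ring of definable real-analytic functions on $\mathcal P$.

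**Lemma 2 (Definable coefficients).** *On the admissible set, each Taylor coefficient of $x\mapsto h_j(x(t_j;x))$ equals a quotient of two elements of $\mathcal A$ whose denominator vanishes at no admissible point.*

*Proof.* Let $L$ be the Lie derivative along $f$, acting on jets of order $\ell$. Since $f(0)=0$, the required jet is $e^{t_jL}h_j$. The entries of $L$ are linear in $f$. Triangularizing $Df(0)$ shows that its eigenvalues $\mu_1,\mu_2,\dots$, with multiplicity, are the numbers $\nu\cdot\lambda$ with $\nu\in\mathbb N^n$ and $|\nu|\le\ell$.

Write $e_t[\cdots]$ for the divided differences of $z\mapsto e^{tz}$, with repeated nodes allowed. Newton interpolation and the Cayley–Hamilton theorem give
$$
e^{tL}=\sum_q e_t[\mu_1,\dots,\mu_q]\prod_{i<q}(L-\mu_i).
$$
Suppose a divided difference has nodes $\mu=\nu\cdot\lambda$ and $\mu'=\nu'\cdot\lambda$ with $\nu-\nu'\notin\Lambda$. Apply
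$$
e_t[\mu,\mu',\dots]=\frac{e_t[\mu,\dots]-e_t[\mu',\dots]}{\mu-\mu'}.
$$
The real polynomial $|\mu-\mu'|^2$ is positive at every admissible point.

After finitely many steps, each remaining divided difference has all its indices $\nu_1,\dots,\nu_q$ in one coset of $\Lambda$. At admissible points, with $t=t_j$, it equals
$$
\zeta_j^{\nu_1}\,e_{t_j}[\nu_1\cdot\operatorname{Re}\lambda,\dots,\nu_q\cdot\operatorname{Re}\lambda].
$$
The function $e_t[a_1,\dots,a_q]$ is entire in $(t,a)$. It is definable for real arguments, because on each coincidence pattern of the nodes it is rational in $t$, $a_i$, and $e^{ta_i}$. Passing to a real common denominator and taking real parts proves the lemma. ∎

### 2. Generic specialization

Order monomials first by total degree and then lexicographically. The *initial exponent* of a nonzero series is the least exponent with a nonzero coefficient. The *diagram* $\mathfrak N(I)$ of an ideal is the set of initial exponents of its nonzero elements.

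A diagram is stable under addition of $\mathbb N^N$. By Dickson's lemma, it has finitely many componentwise minimal elements, and there is no infinite strictly increasing chain of diagrams.

For $I\subset\mathbb R[[X]]$, Gaussian elimination gives
$$
\#\{\nu\in\mathfrak N(I):|\nu|\le\ell\}=\dim\frac{I+(X)^{\ell+1}}{(X)^{\ell+1}}. \tag{14}
$$
By Krull's intersection theorem, nested ideals with the same diagram are therefore equal.

**Lemma 3 (Generic finiteness).** *Let $R$ be an $\mathbb R$-algebra that is an integral domain. Let $g_1,\dots,g_m\in R[[X]]$, and put $I=(g_1,\dots,g_m)$ and $g=\sum_{j=1}^mg_j^2$. There are a nonzero $\xi\in R$ and a finite set $\Sigma\subset\mathbb Q$ such that every $\mathbb R$-algebra homomorphism $p:R\to\mathbb R$ with $p(\xi)\ne0$ satisfies*
$$
\mathfrak N(g_1^p,\dots,g_m^p)=\mathfrak N(I),\qquad \mathcal L(g^p)\in\Sigma\cup\{\infty\}.
$$
*The superscript denotes application of $p$ to all coefficients.*

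*Proof.* We find an element $\xi$ for each assertion and take their product.

*Step 1: the diagram.* Choose elements of $I$ whose initial exponents are the minimal elements of $\mathfrak N(I)$. Let $\xi$ be the product of their initial coefficients. If $p(\xi)\ne0$, the specialized diagram contains $\mathfrak N(I)$.

Let $K$ be the fraction field of $R$. Elimination and clearing of denominators show that the number of elements of $\mathfrak N(I)$ of degree at most $\ell$ is the rank over $K$ of the $\ell$-jets of the series $X^\nu g_j$. Specialization cannot increase this rank. By (14), the two diagrams coincide.

*Step 2: a ring over which to resolve.* If $g=0$, then $\mathcal L(g^p)=\infty$, so assume $g\ne0$. Define
$$
W=\bigcup_{0\ne\xi\in R}R[1/\xi][[X]]\ \subset\ K[[X]].
$$
This is a local ring with maximal ideal $(X)$ and completion $K[[X]]$. It is closed under partial differentiation.

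The usual Weierstrass argument shows that $W$ is Noetherian. Given $0\ne H\in W$, a linear change of variables with rational coefficients makes $H(0,\dots,0,X_N)$ nonzero. Formal Weierstrass division by $H$ requires inverting only the first nonzero coefficient of this series, so it can be performed within $W$. Thus $W/(H)$ is a finite module over the corresponding ring in $N-1$ variables. By induction on $N$, every ideal containing $H$ is finitely generated.

Since its completion is $K[[X]]$, the ring $W$ is regular of dimension $N$. It is excellent by (F2).

*Step 3: finitely many identities.* Apply (F3) to $gg_0$, and let $b_1,\dots,b_r$ be nonzero generators of the ideal that is blown up. The $i$th chart has coordinate ring $W[T]/\mathfrak a_i$, where $T=(T_1,\dots,T_r)$ and $\mathfrak a_i$ is the kernel of $T_l\mapsto b_l/b_i$. By unique factorization, both $g$ and $g_0$ are locally units times monomials in the same regular parameters.

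Take a maximal ideal $\mathfrak n\supset\mathfrak a_i+(X)$ of $W[T]$. Both $W[T]_{\mathfrak n}$ and its quotient by $\mathfrak a_i$ are regular. Hence $W[T]_{\mathfrak n}$ has a regular system of parameters $(A,z)$, with entries in $W[T]$, such that the entries of $A$ belong to $\mathfrak a_i$ and generate it locally. After clearing denominators, we can arrange that
$$
u_0\,g\equiv u_1z^a,\qquad u_2\,g_0\equiv u_3z^c\pmod{(A)}, \tag{15}
$$
where $a,c$ are multi-indices and $u_0,\dots,u_3\in W[T]\setminus\mathfrak n$.

The Jacobian determinant of $(A,z)$ with respect to $(X,T)$ lies outside $\mathfrak n$. Indeed, $W[T]/(X)^2=K[X,T]/(X)^2$, so this is the Jacobian criterion at a closed point of affine space in characteristic zero. Let $\theta$ be the product of this determinant and $u_0u_1u_2u_3$.

As $\mathfrak n$ varies, no maximal ideal contains $\mathfrak a_i+(X)$ and all the resulting elements $\theta$. Thus finitely many of them satisfy
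$$
1\in\mathfrak a_i+(X)+(\theta_1,\dots,\theta_q). \tag{16}
$$
Do this for every chart, and retain the corresponding finitely many sets of data (15). Let $\Sigma$ consist of all their ratios $a_l/c_l$ with $c_l>0$.

Write out (15) and (16) as equalities. For each element $H\in\mathfrak a_i$ that occurs, also record the polynomial identity $b_i^{\deg H}H(b_1/b_i,\dots,b_r/b_i)=0$. These identities involve finitely many elements of $W$. Choose $\xi$ so that all of them lie in $R[1/\xi][[X]]$ and some coefficient of $b_1$ is invertible in $R[1/\xi]$.

*Step 4: real arcs.* Let $p(\xi)\ne0$. All recorded identities specialize, specialization commutes with differentiation, and $b_1^p\ne0$. We omit the superscript and assume $\mathcal L(g)<\infty$.

Take an arc $\gamma$ with $g_0\circ\gamma\ne0$. Then $g\circ\gamma\ne0$ as well. We may arrange that $b_1\circ\gamma\ne0$, without changing the ratio in (3), by adding $t^Qw$ with $Q$ large and a suitable $w\in\mathbb R^N$. Otherwise, Taylor expansion in $w$ would show that every derivative of $b_1$ vanishes along $\gamma$, forcing $b_1=0$.

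Choose $i$ minimizing $\operatorname{ord}(b_i\circ\gamma)$, and lift the arc by
$$
T_l(t)=\frac{b_l\circ\gamma}{b_i\circ\gamma}\in\mathbb R[[t]].
$$
The recorded elements of $\mathfrak a_i$ vanish on this lift. By (16), some retained $\theta$ is nonzero at the real point $o=(0,T(0))$. For the corresponding data, put $J=\{l:z_l(o)=0\}$. Equation (15) shows that the ratio in (3) equals
$$
\frac{\sum_{l\in J}a_ln_l}{\sum_{l\in J}c_ln_l} \tag{17}
$$
for some positive integers $n_l$. The denominator is positive because $g_0(0)=0$.

Conversely, $(A,z-z(o))$ is a formal coordinate system at $o$. Hence any positive integers $n_l$ are realized by a real formal arc through $o$ with $A=0$ and $z_l=t^{n_l}$ for $l\in J$. By (15), its $X$-component has the ratio (17).

The set of ratios in (3) is therefore a finite union of sets of the form (17), with the $n_l$ ranging over all positive integers. The supremum of each such set, being finite, is one of the numbers $a_l/c_l$. Thus $\mathcal L(g)\in\Sigma$. ∎

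### 3. A fixed number of samples

We claim that the admissible points of any definable set $P\subset\mathcal P$ give only finitely many orders and finitely many diagrams of the ideal $(\Delta F)$.

Use induction on $\dim P$, starting with the empty set. By (F1), we may assume that $P$ is a connected analytic submanifold containing an admissible point. The ring $\mathcal A|_P$ is then a domain, and the denominators in Lemma 2 are nonzero in it. Invert them to obtain a domain $R$.

Lemma 2 gives series $g_j\in R[[X]]$ that specialize to $\Delta F_j$ under evaluation at each admissible point of $P$. Lemma 3, together with Lemma 1, proves the claim outside the zero set of the numerator of $\xi$. That zero set is definable and has empty interior in $P$, so the induction hypothesis applies to it.

Taking $P=\mathcal P$ gives finitely many orders and diagrams for each fixed $m$.

### 4. Arbitrarily many samples

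Call a list of scalar samples of one system *irredundant* if each $\Delta F_j$ strictly enlarges the ideal generated by its predecessors. The associated diagrams then increase strictly.

Form the tree of all sequences of diagrams obtained from irredundant lists, over all systems in Theorem 1. By the preceding subsection, every level of this tree is finite. By Dickson's lemma, it has no infinite branch. König's lemma shows that its depth is bounded by some $M$.

Every finite list of samples contains an irredundant sublist generating the same ideal. This sublist has at most $M$ members and, by Lemma 1, the same order. This proves the second assertion of Theorem 1. The first follows from finiteness for each $m\le M$. ∎

## Appendix B. Proof of the Resonant Constructions

### 1. A separation estimate

For a pair of distinct states, write $r=\|\Delta x\|$ and $E=\|\Delta F\|$.

**Lemma 4 (Separation at corank one).** *Let $F$ be analytic with $\ker DF(0)=\operatorname{span}\{v\}$ and $\|v\|=1$. Suppose a block of $F$ has the form $B(x)\Gamma(x)$, where the matrix $B$ and the vector $\Gamma$ are analytic. Let $S$ be a set of column indices. Assume that the columns of $B(0)$, together with the columns of $\partial_vB(0)$ indexed by $S$, are linearly independent.*

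*Then every pair in a sufficiently small ball satisfies either $E\gtrsim r$ or both*
$$
|\Delta x_i|\gtrsim r\quad\text{whenever }v_i\ne0, \tag{18}
$$
$$
\|\Delta\Gamma\|+r\|\Gamma_S(x)\|\lesssim E+r\|\Gamma_{S^c}(x)\|. \tag{19}
$$

*Proof.* Fix a small $\epsilon>0$. If $\Delta x/r$ is at distance at least $\epsilon$ from both $v$ and $-v$, then $\|DF(0)\Delta x\|\gtrsim r$. On a sufficiently small ball this gives $E\gtrsim r$.

Otherwise (18) holds, and $\Delta B=\pm r\widetilde B$ with $\widetilde B=\partial_vB(0)+O(\epsilon+\rho)$. Hence
$$
\Delta(B\Gamma)=B(x')\Delta\Gamma\pm r\widetilde B\,\Gamma(x).
$$
For small $\epsilon$ and $\rho$, the matrix $[B(x'),\widetilde B_S]$ has a uniformly bounded left inverse. Applying it gives (19). ∎

We also use the following inequality, valid for real $a,a'$ and odd $k$:
$$
|a^k-a'^k|\ge\tfrac12|a-a'|\max(|a|,|a'|)^{k-1}. \tag{20}
$$
For equal signs it follows by factoring. For opposite signs, the left side equals $|a|^k+|a'|^k$.

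### 2. Stability, observability, and the kernel

Use the coordinates $x=(s,U)$ for (5) and $x=(s,U_1,U_2,U_3)$ for (10). In the first case, put $\Psi=\psi_k$. By (7), both systems satisfy
$$
\Psi'(0)\ne0,\qquad\Psi''(0)\ne0.
$$
All solutions (8) and (12) tend to zero, and the linearizations are Hurwitz. Both systems are therefore globally asymptotically stable.

Index the complex coordinates by their weights, which are $\{1,k\}$ and $\{1,k,\ell,2\ell\}$, respectively. The linearized output is
$$
\operatorname{Im}\sum_\nu d_\nu e^{\nu\chi t}x_\nu,\qquad d_1=\Psi'(0),\quad d_\nu=1\ \ (\nu\ne1).
$$
The numbers $\nu\chi$ and $\nu\bar\chi$ are distinct, so the linearization is observable.

At $t=j\pi$, the linearized output is $\sum_\nu d_\nu\alpha^{\nu j}\operatorname{Im}x_\nu$. By Vandermonde independence, the common kernel of these samples consists of the real states. On real states, the linearized sample at $t=1+j\pi$ is
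$$
\sum_\nu d_\nu e^{-\nu}\sin(\nu)\,\alpha^{\nu j}x_\nu. \tag{21}
$$
Here $\sin\nu\ne0$, since $\nu$ is a positive integer.

For (5), the matrix defined by (21) has size $1\times2$. For (10), it has size $3\times4$. In both cases every maximal minor is a nonzero multiple of a Vandermonde determinant with distinct nodes. Thus the corank is one, and the kernel is spanned by a real state $v$ whose coordinates $v_\nu$ are all nonzero.

### 3. Verification of the hypothesis of Lemma 4

Set $Z=(s,U,G)$ for (5) and $Z=(s,U_1,U_2,U_3,G_1,G_2)$ for (10). Equations (9) and (13) have the form $y(j\pi)=\operatorname{Im}P_j(Z)$, where
$$
P_j(Z)=\Psi(\alpha^js)+\sum_l e^{-c_l\alpha^js}q_l(j)Z_l.
$$
The sum runs over the entries other than $s$. Each $c_l$ is $1$ or $2$, and each $q_l(j)$ has the form $\alpha^{\nu j}$ or $j\alpha^{\nu j}$.

Since $P$ has real Taylor coefficients, $\operatorname{Im}P(Z)=B(x)\Gamma(x)$ with
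$$
\Gamma=\operatorname{Im}Z,\qquad
B=\operatorname{Re}\int_0^1DP(\operatorname{Re}Z+i\vartheta\operatorname{Im}Z)\,d\vartheta.
$$
Let $v_s$ and $v_l$ denote the entries of $DZ(0)v$. They are real, $v_s\ne0$, and $v_l=0$ for the $G$-entries. The relevant columns, as sequences in $j$, are:

| Entry | Column of $B(0)$ | Column of $\partial_vB(0)$ |
|---|---|---|
| $s$ | $\Psi'(0)\alpha^j$ | $v_s\Psi''(0)\alpha^{2j}-\sum_lc_lv_l\alpha^jq_l(j)$ |
| $Z_l$ | $q_l(j)$ | $-c_lv_s\alpha^jq_l(j)$ |

For (5), let $S$ consist of the entries $s$ and $U$. Invertible column operations reduce the five required columns to
$$
\alpha^j,\quad\alpha^{2j},\quad\alpha^{kj},\quad j\alpha^{kj},\quad\alpha^{(k+1)j},\qquad 0\le j\le4.
$$
For (10), let $S$ contain all six entries. The twelve required columns reduce to
$$
\alpha^{\nu j}\quad(\nu=1,2,\ell,\ell+1),\qquad
\alpha^{\nu j},\ j\alpha^{\nu j}\quad(\nu=2\ell,2\ell+1,k,k+1),
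$$
for $0\le j\le11$. These eight values of $\nu$ are distinct because $\ell\ge3$ and $k\ge2\ell+3$.

In both cases the columns form, up to scaling, a nonsingular confluent Vandermonde matrix. Lemma 4 applies.

Pairs with $E\gtrsim r$ already satisfy the required separation bound. In proving that bound, we may therefore assume (18) and (19). Let $\eta$ be the vector of imaginary parts of the state coordinates, and put
$$
a=\operatorname{Re}s,\qquad a'=\operatorname{Re}s',\qquad\bar a=\max(|a|,|a'|).
$$
For any vector $b(x)$ of polynomials,
$$
|\Delta(\eta^Tb)|\lesssim\|\Delta\eta\|+r\|\eta(x)\|. \tag{22}
$$
By (18) and (20),
$$
\bar a\gtrsim r,\qquad|\Delta(a^k)|\gtrsim r\bar a^{k-1}. \tag{23}
$$

### 4. Exact order of the four-state system

We have
$$
\operatorname{Im}G=\frac{\pi a^k}{(k-1)!}+\eta^Tb(x),
$$
where $b$ is polynomial and $b(0)=0$. Thus (19) gives
$$
\|\Delta\eta\|+|\Delta\operatorname{Im}G|+r\|\eta(x)\|\lesssim E+r\bar a^k+\rho r\|\eta(x)\|.
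$$
For small $\rho$, the last term can be absorbed on the left. Using (22) and (23), we obtain
$$
r\bar a^{k-1}\lesssim|\Delta(a^k)|\lesssim E+r\bar a^k.
$$
Since $\bar a\le\rho$, a second absorption gives $E\gtrsim r\bar a^{k-1}\gtrsim r^k$.

It remains to exhibit the pairs in Definition 1. By (21) and the implicit function theorem, the real states with $y(1)=0$ form an analytic curve $(s,U(s))$ through the origin. On this curve, (9) gives
$$
y(j\pi)=\frac{j\pi\alpha^{kj}}{(k-1)!}\,e^{-\alpha^js}s^k. \tag{24}
$$
Pairing $(s,U(s))$ with the origin yields $r\asymp|s|$ and $E\lesssim|s|^k$. This proves Theorem 2. ∎

### 5. Exact order of the eight-state system

Here $S^c$ is empty, so (19) reads
$$
\|\Delta\Gamma\|+r\|\Gamma(x)\|\lesssim E. \tag{25}
$$
Put $w=\operatorname{Re}U_2$, and order the pair so that $|w|\ge|w'|$. By (18), $|w|\gtrsim r$. For suitable polynomial vectors $b_1,b_2$,
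$$
\operatorname{Im}G_1=\frac{\pi a^k}{(k-1)!}+\eta^Tb_1,\qquad
\operatorname{Im}G_2=\pi(\beta^2a^{2\ell}-w^2)+\eta^Tb_2.
$$
Equations (22), (23), and (25) imply
$$
r\bar a^{k-1}\lesssim E,\qquad r\,|\beta^2a^{2\ell}-w^2|\lesssim E.
$$
If $\beta^2a^{2\ell}\le w^2/2$, the second inequality gives $E\gtrsim r^3\gtrsim r^\kappa$, since $\kappa>3$. Otherwise $\bar a^\ell\gtrsim r$, and the first gives
$$
E\gtrsim r^{1+(k-1)/\ell}=r^\kappa.
$$

To construct the matching pairs, let $F^0$ denote the three samples at $1$, $1+\pi$, and $1+2\pi$, restricted to real states. Define
$$
\Phi_\pm(s,U_1,U_3)=F^0(s,U_1,\pm\beta s^\ell,U_3).
$$
The nonzero minors in (21) show that both maps are local diffeomorphisms of $\mathbb R^3$. Their values at $(\sigma,0,0)$ differ by $O(\sigma^\ell)$. Hence, for small $\sigma>0$,
$$
(s',U_1',U_3'):=\Phi_-^{-1}\big(\Phi_+(\sigma,0,0)\big)=(\sigma,0,0)+O(\sigma^\ell).
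$$
Consider the real states
$$
x=(\sigma,0,\beta\sigma^\ell,0),\qquad x'=(s',U_1',-\beta s'^{\,\ell},U_3').
$$
They tend to the origin with $\sigma$, have distance $r\asymp\sigma^\ell$, and satisfy $F^0(x)=F^0(x')$.

At both states $G_2=0$, so (13) reduces to (24). Therefore
$$
E\lesssim\sigma^{k-1}|s'-\sigma|\lesssim\sigma^{k-1+\ell}\asymp r^\kappa.
$$
This proves Theorem 3. ∎

## References

[1] J. Baranowski, "Singular sampling in nonlinear observability: Higher-order minimax laws and timing crossovers," arXiv:2610.15906, 2026.

[2] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

[3] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, pp. 595–603, 1981.

[4] J. Bochnak and J.-J. Risler, "Sur les exposants de Łojasiewicz," *Comment. Math. Helv.*, vol. 50, pp. 493–507, 1975.

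[5] C. I. Cârstea, "Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems," arXiv:2605.06354, 2026.

[6] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications," arXiv:2211.10034, 2022.

[7] A. Gabrielov, "Multiplicity of a zero of an analytic function on a trajectory of a vector field," in *The Arnoldfest*, Fields Inst. Commun., vol. 24. Amer. Math. Soc., 1999, pp. 191–200.

[8] V. I. Arnold, "Bounds for Milnor numbers of intersections in holomorphic dynamical systems," in *Topological Methods in Modern Mathematics*. Publish or Perish, 1993, pp. 379–390.

[9] A. L. Seigal and S. Yakovenko, "Local dynamics of intersections: V. I. Arnold's theorem revisited," arXiv:1303.0472, 2013.

[10] G. Binyamini, "Finiteness properties of formal Lie group actions," arXiv:1405.5567, 2014.

[11] Yu. Ilyashenko and S. Yakovenko, *Lectures on Analytic Differential Equations*. Amer. Math. Soc., 2008.

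[12] J.-C. Tougeron, "Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii," *Ann. Inst. Fourier*, vol. 41, pp. 823–840, 1991.

[13] A. El Khadiri and J.-C. Tougeron, "Familles noethériennes de modules sur $k[[x]]$ et applications," *Bull. Sci. Math.*, vol. 120, pp. 253–292, 1996.

[14] E. Bierstone and P. D. Milman, "Relations among analytic functions. I," *Ann. Inst. Fourier*, vol. 37, no. 1, pp. 187–239, 1987.

[15] T. de Fernex, L. Ein, and M. Mustaţă, "Log canonical thresholds on varieties with bounded singularities," in *Classification of Algebraic Varieties*. Eur. Math. Soc., 2011, pp. 221–257.

[16] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[17] H. Matsumura, *Commutative Algebra*, 2nd ed. Benjamin/Cummings, 1980.

[18] H. Hironaka, "Resolution of singularities of an algebraic variety over a field of characteristic zero. I, II," *Ann. of Math.*, vol. 79, pp. 109–326, 1964.

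[19] M. Temkin, "Functorial desingularization over $\mathbb Q$: Boundaries and the embedded case," *Israel J. Math.*, vol. 224, pp. 455–504, 2018.
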